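# DUCAL: Dueling Bandit Learning with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual dueling bandits with $K$ adversarially chosen items per round and linear rewards in $D$ dimensions. The link function, which turns a difference in rewards into a choice probability, is unknown. We propose a second-order framework based on calibrated forecasts, with two polynomial-time algorithms. The first has weak regret $\tilde O(KD\sqrt T)$ for every nondecreasing link, and depends on the steepness of the link only through its logarithm. The second applies to links with bounded slopes. Its strong regret is $\tilde O(D\sqrt T)$ for every $K$, which is optimal up to logarithms even when the link is known, and it makes $\tilde O(D^2/\Delta^2)$ queries under a reward gap $\Delta$. The analysis also gives a distribution-free learner for monotone single-index models whose cost is polylogarithmic, rather than polynomial, in the Lipschitz constant.

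## 1 Introduction

Consider a music service that answers each search by highlighting two tracks, and records which one is played. The service may believe that the value of a track is linear in its features, and that a larger difference in value makes the better track more likely to be played. It has little reason to believe any particular formula for this likelihood. Listeners may ignore small differences, react sharply to them, or click at random part of the time. The formula is called the *link function*.

Barsky and Crammer [1] studied this problem with a linear link. Later work allowed the logistic link, or another link given to the algorithm. A wrong link can change the learned ranking. For example, let the true weights be $(0.6,0.5)$ and the link be $\tanh(4z)$, and suppose almost all comparisons have difference vector $(1,0)$ or $(0,0.1)$. Least squares then converges to about $(0.98,1.97)$, and misranks every comparison with difference vector $(0.5,-0.5)$.

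In this paper we show that the link need not be known. We present DUCAL (DUeling with CALibrated forecasts), a framework with two algorithms. One places no condition on the shape of the link beyond monotonicity, and attains $\sqrt T$ regret for the better of its two items. The other assumes bounds on the slope and attains the minimax rate for both items. It also bounds the number of queries, a question raised in [1]. To our knowledge, these are the first polynomial-time algorithms with $\sqrt T$ regret for an unknown link and adversarial item sets.

The first algorithm rests on a result of independent interest. Monotone single-index models can be learned efficiently, even online, with only polylogarithmic dependence on their steepness.

## 2 Problem Setting

Learning proceeds in $T\ge2$ rounds. On round $t$ the algorithm receives feature vectors $\Phi_{t,1},\dots,\Phi_{t,K}\in\mathbb R^D$ of norm at most 1. They may depend arbitrarily on the past. The reward of item $m$ is $r(t,m)=u^\top\Phi_{t,m}$, where $u$ is unknown and $\|u\|\le1$. Let $m_t^\star$ be a best item, and write
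$$x_t(m,n)=\tfrac12(\Phi_{t,m}-\Phi_{t,n}),\qquad z_t(m,n)=u^\top x_t(m,n)\in[-1,1].$$
The algorithm picks items $m_t,n_t$ and observes $y_t\in\{\pm1\}$ with conditional mean $\sigma(z_t(m_t,n_t))$. The link $\sigma:[-1,1]\to[-1,1]$ is fixed, odd, nondecreasing and unknown. The model of [1] with linear rewards is the case $\sigma(z)=z$. A round with $m_t\ne n_t$ is a *query*.

We use two notions of regret:
$$R^{\rm w}_T=\sum_{t}\min_{m\in\{m_t,n_t\}}\sigma\big(z_t(m_t^\star,m)\big),\qquad R^{\rm s}_T=\sum_{t}\max_{m\in\{m_t,n_t\}}\big(r(t,m^\star_t)-r(t,m)\big).$$
The *weak* regret $R^{\rm w}_T$ follows [2], and for $\sigma(z)=z$ it is half the regret of [1]. It is measured through the link because a flat link can hide differences in reward entirely. The *strong* regret $R^{\rm s}_T$ charges for the worse of the two items.

We consider two families of links.

**General links.** Here $\sigma$ is $\Lambda$-Lipschitz for a given $\Lambda\ge1$, and our bounds depend only on $\log\Lambda$. This covers every monotone link, including discontinuous ones, when rewards have finite precision. If rewards are multiples of $2^{-h}$, linear interpolation replaces $\sigma$ by an equivalent link with $\Lambda=2^{h+2}$.

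**Regular links.** For given $\kappa,L>0$,
$$\sigma(z)-\sigma(z')\ge\kappa(z-z')\ \text{ for } z\ge z',\qquad |\sigma(z)|\le L|z|. \tag{1}$$
Note that $\kappa\le\min\{1,L\}$. We write $\chi=L/\kappa$.

The notation $\tilde O$ hides factors polylogarithmic in $T$, $\Lambda$ and $1/\delta$, where $\delta$ is the failure probability.

## 3 Related Work

Table 1 in the supplementary material lists the closest guarantees.

Dueling bandits were first studied without context [2,3]. Those algorithms do not need the link, but they work on one fixed set of items. For contextual linear rewards, regret $\tilde O(D\sqrt T)$ is known for the logistic link [4] and for other given links [5,6]. Query bounds are also known for a given link [7].

Two general reductions apply to an unknown link. Sparring Exp4.P [8] over a net of linear policies has regret $\tilde O(\sqrt{KDT})$, but takes time exponential in $D$. The reduction of [9] has regret of order $\sqrt{KT\,\mathrm{Reg}_{\rm sq}}$, where $\mathrm{Reg}_{\rm sq}$ is the regret of an online square-loss learner. For an unknown Lipschitz link, $\mathrm{Reg}_{\rm sq}$ is at least of the nonparametric order $T^{1/3}$, so this bound is no better than $T^{2/3}$. Unknown links have also been studied with absolute feedback and i.i.d. contexts [10].

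In batch learning, single-index models are learnable under any distribution at a cost polynomial in the Lipschitz constant [11,12,13]. Halfspaces with monotonic noise are learnable at a cost polynomial in the inverse margin [14]. For a constant noise rate, outlier removal reduces the dependence on the margin to a dependence on bit length [15].

We use several existing ideas. Our forecaster is a form of defensive forecasting [16], analyzed by the minimax argument for calibration [17] and by Gaussian mixtures of supermartingales [18]. The fact that calibration and linear tests together control an unknown link comes from work on omniprediction [19,20,21]. That threshold tests cost only $\sqrt T$ online is shown in [22]. Our filters are an online form of the outlier removal of [15]. Our levels follow [23], and querying only under confusion follows [1].

Our analysis differs from these works in two ways. First, it shows that polynomially many tests, indexed by intervals of forecasts and depths of filtering, serve every link at every scale. Second, it turns calibrated forecasts into a confidence ellipsoid for the weights and the inverse link jointly.

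## 4 Dueling with Calibrated Forecasts

Before each comparison the algorithm forecasts its mean $\mu=\sigma(u^\top x)$ by a number $p$. If $b(p)$ is a point where the link crosses the value $p$, monotonicity gives
$$(\mu-p)\big(u^\top x-b(p)\big)\ge0 .$$
The second factor is linear in the unknown pair $(u,b)$. So if the residuals $y-p$ are nearly uncorrelated with suitable linear tests, a sum of nonnegative errors is small.

A *forecaster* is specified by:

- a closed interval $\mathcal M\subseteq[-1,1]$ of possible means;
- an equally spaced grid $G\subset\mathcal M$, with spacing $\varepsilon$, containing both endpoints;
- a ridge parameter $\rho>0$;
- $N$ tests, where test $\alpha$ maps $(x,p)$ to a vector $\psi_\alpha(x,p)$, possibly using earlier rounds.

> **Algorithm 1: DUCAL, framework outline**
>
> Initialize $A_\alpha=\rho I$ and $v_\alpha=0$ for every test of every forecaster. For $t=1,\dots,T$:
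>
> 1. Receive the items.
> 2. Choose $m_t,n_t$ and a forecaster, by rule NR or rule CQ below. If $m_t=n_t$, end the round.
> 3. Draw a forecast $p_t$ for the difference vector $x_t$ of the pair, and observe $y_t$.
> 4. For each test $\alpha$ of this forecaster, let $\psi=\psi_\alpha(x_t,p_t)$ and update $A_\alpha\leftarrow A_\alpha+\psi\psi^\top$ and $v_\alpha\leftarrow v_\alpha+(y_t-p_t)\psi$.

**Computing the Forecast:** Define the potential
$$W=\frac1N\sum_\alpha\det(A_\alpha/\rho)^{-1/2}\exp\big(\tfrac14v_\alpha^\top A_\alpha^{-1}v_\alpha\big).$$
Given $x$, let $F(p,\mu)$ be the expected value of $W$ after an update with forecast $p$ and an outcome of mean $\mu$. The forecast is drawn from a distribution $\pi$ on $G$ that minimizes $\max_{\mu\in\mathcal M}\mathbb E_{p\sim\pi}F(p,\mu)$. Since $F$ is affine in $\mu$, this is a linear program involving only the two endpoints of $\mathcal M$.

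**DUCAL-NR (Nash + Random):** This algorithm is for general links. It uses one forecaster, with $\mathcal M=[-1,1]$ and
$$\varepsilon=\frac1{\lceil\sqrt T\rceil},\qquad \rho=\frac{\varepsilon^2}{10\Lambda^2},\qquad B=\Big\lceil\log_2\Big(1+\frac{2T}\rho\Big)\Big\rceil,\qquad \ell=(D+1)B .$$
Let $\tilde x=(x,1)$, and for a set $S$ of rounds let $A(S)=\rho I+\sum_{t\in S}\tilde x_t\tilde x_t^\top$. For $i\ge0$ let $T_i=T/2^i$ and $\lambda_i=4B\ell/T_i$. Stage $i$ is *active* if $\lambda_i\le1$.

For every interval $J$ of grid points, we keep sets $S(J,i,k)$ for active $i$ and $0\le k\le B$. A round with forecast in $J$ starts at stage 0 and is routed as follows.

- On reaching an active stage $i$, it joins $S(J,i,0)$. On reaching an inactive stage, it is *dropped*.
- On joining $S=S(J,i,k)$ with $k<B$, it computes $\tilde x^\top A(S)^{-1}\tilde x$ using the earlier members of $S$. If this is at most $\lambda_i$, it also joins $S(J,i,k+1)$. Otherwise it proceeds to stage $i+1$.
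- On joining $S(J,i,B)$, it stops.

A round remains in every set that it joins. There is one test for each set $S(J,i,k)$ and each subinterval $J'\subseteq J$. It equals $\tilde x$ if $p\in J'$ and a round with $(x,p)$ would join that set, and it equals 0 otherwise. If no stage is active, the bounds below are trivial and any forecast will do.

To choose the pair, let $P(m,n)$ for $m<n$ be the mean of the forecast distribution for $x_t(m,n)$. Extend $P$ to a skew-symmetric matrix. Compute a von Neumann winner [8], that is, a distribution $q$ with $\sum_mq_mP(n,m)\le0$ for all $n$. Draw $m_t\sim q$, and draw $n_t$ uniformly and independently. The forecaster receives the pair in increasing order of index, with the sign of $y_t$ adjusted accordingly.

**DUCAL-CQ (Confusion Queried):** This algorithm is for regular links. Let
$$\iota=\ln(3T/\delta),\qquad g=\max\{D,\lceil10^5\chi^4\iota\rceil\}.$$
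Each level $j=0,\dots,\lceil\log_2T\rceil-1$ has its own forecaster, with $\mathcal M_j=[-L2^{-j},L2^{-j}]\cap[-1,1]$, a grid of $g$ points, and $\rho=1$. Its only test is $\psi(x,p)=(x,-e_p)\in\mathbb R^{D+g}$, where $e_p$ is the indicator vector of the grid point $p$. With $A_j$ the matrix of this test, define the confusion and the tolerance
$$w_j(x,p)=\frac{12\sqrt{g\iota}}{\kappa}\sqrt{\psi(x,p)^\top A_j^{-1}\psi(x,p)},\qquad \eta_j=\frac{2^{-j}}{4\chi}.$$
A round starts at level 0 with all items surviving. At level $j$:

1. If an ordered pair of distinct survivors has $w_j(x_t(m,n),p)>\eta_j$ for every grid point $p$, query this pair with the forecaster of level $j$ and end the round.
2. Otherwise each such pair has a grid point $p(m,n)$ with confusion at most $\eta_j$. Remove every $n$ for which some $m$ has $p(m,n)>L\eta_j$, and go to the next level.

If all levels are passed, output any survivor as both items.

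**Time and Space:** We count arithmetic operations, including exponentials. DUCAL-NR keeps $\tilde O(T^2)$ matrices of order $D+1$. A round takes $\tilde O(K^2D^2T^{5/2})$ operations plus the linear programs. DUCAL-CQ keeps $O(\log T)$ matrices of order at most $2g$, and a round takes $O(K^2g^3\log T)$ operations.

## 5 Regret Analysis for DUCAL-NR and DUCAL-CQ

We first show that the forecaster passes all its tests (Lemma 4). For DUCAL-NR, we then show that the filters produce sets in which no single round dominates (Lemma 6). On such a set, forecasts on the wrong side of a given threshold have small total error (Lemma 7). Applying this to $O(\log T)$ thresholds bounds the regret. All proofs are in the supplementary material.

**Theorem 1.** *For every odd, nondecreasing, $\Lambda$-Lipschitz link, with probability at least $1-\delta$, DUCAL-NR satisfies*
$$R^{\rm w}_T\le\sum_t\sigma\big(z_t(m^\star_t,m_t)\big)=\tilde O\big(KD\sqrt T\big).$$

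For DUCAL-CQ, the lower bound on the slope turns Lemma 4 into a confidence ellipsoid. Each level needs the link only on a range proportional to its tolerance. A grid of $g$ points therefore suffices at every level, and no nonparametric rate appears.

**Theorem 2.** *Suppose the link satisfies (1), and let $\Gamma=96\chi g\iota/\kappa=\tilde O\big((D+\chi^4)L/\kappa^2\big)$. With probability at least $1-\delta$, DUCAL-CQ satisfies*
$$R^{\rm s}_T\le6\Gamma\sqrt T+2 .$$
*If in every round the best item's reward exceeds all others by at least $\Delta$, then on the same event the algorithm makes at most $6\Gamma^2/\Delta^2$ queries and $R^{\rm s}_T\le8\Gamma^2/\Delta+2$.*

Even for a known linear link, weak regret $\Omega(\sqrt T)$ and strong regret $\Omega(D\sqrt T/\kappa)$ are unavoidable in the worst case (App. A.5). So up to logarithms, Theorem 1 is optimal in $T$, and Theorem 2 is optimal in $D$ and $T$ for fixed $\kappa,L$. If $\kappa$ and $L$ are unknown, the values $1/\ln T$ and $\ln T$ give $\tilde O(D\sqrt T)$ for every regular link once $T$ is large enough.

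## 6 Learning Single-Index Models without a Margin

The forecaster of DUCAL-NR also solves a supervised problem. In each of at most $T$ rounds, an adaptive adversary presents $x_t$ with $\|x_t\|\le1$. The learner forecasts $p_t$ and sees $y_t\in\{\pm1\}$ with mean $\mu_t=\sigma(u^\top x_t)$. The link is nondecreasing and $\Lambda$-Lipschitz, and need not be odd. For a threshold $\tau\in G$, define
$$\mathrm{err}_\tau(\mu,p)=|\mu-p|\cdot\mathbf 1\{\mu\le\tau<p\ \text{ or }\ p<\tau\le\mu\}.$$

**Theorem 3.** *With probability at least $1-\delta$,*
$$\max_{\tau\in G}\sum_t\mathrm{err}_\tau(\mu_t,p_t)=\tilde O(D\sqrt T)\qquad\text{and}\qquad\sum_t(\mu_t-p_t)^2=\tilde O(D\sqrt T).$$

For i.i.d. examples, let $f_t(x)$ be the mean forecast at time $t$ on input $x$, and take $\delta=1/T$. By Jensen's inequality, the average of $f_1,\dots,f_T$ estimates $\sigma(u^\top x)$ with expected squared error $\tilde O(D/\sqrt T)$, under any distribution. The bounds of [11,12,13] are polynomial in $\Lambda$, while this one is polynomial in $D$ and $\log\Lambda$. It therefore extends the margin-free learnability in [15] from a constant noise rate to arbitrary monotone noise.

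## 7 Conclusions and Future Work

We showed that contextual dueling bandits with linear rewards admit $\sqrt T$ regret in polynomial time without knowledge of the link. Monotonicity is enough for weak regret. With slope bounds, the optimal strong regret in $D$ and $T$ is the same as for a known link, up to logarithms.

Several questions remain. For general links, we do not know whether strong regret of order $\sqrt T$, measured through the link, is attainable efficiently. We also do not know whether the factor $KD$ can be reduced to the $\sqrt{KD}$ attainable in exponential time. We have not optimized the constants, the dependence on $L/\kappa$, or the running time, and we have not treated the approximation error allowed in [1].

## A Supplementary Material

### A.1 Lemmas

In the first lemma, time counts only the rounds given to the forecaster.

**Lemma 4.** *Suppose $y_s$ has conditional mean $\mu_s$, which is determined before $p_s$ is drawn. With probability at least $1-\delta$, for every $t$ with $\mu_1,\dots,\mu_t\in\mathcal M$, every test $\alpha$ and every vector $\theta$,*
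$$\Big|\sum_{s\le t}(\mu_s-p_s)\,\theta^\top\psi_\alpha(x_s,p_s)\Big|\le\sqrt{\beta_{\alpha,t}\;\theta^\top A_{\alpha,t}\theta},$$
*where $\beta_{\alpha,t}=16\ln(2N/\delta)+8\ln\det(A_{\alpha,t}/\rho)+2t\varepsilon^2$.*

*Proof.* Let $\xi\sim\mathcal N(0,I/(2\rho))$ and $a_{\alpha,s}=\xi^\top\psi_\alpha(x_s,p_s)$. A Gaussian integral gives
$$W_t=\frac1N\sum_\alpha\mathbb E_\xi\prod_{s\le t}\exp\big(a_{\alpha,s}(y_s-p_s)-a_{\alpha,s}^2\big).$$
If $y\in\{\pm1\}$ has mean $\mu$, Hoeffding's lemma gives, for all real $a$,
$$\mathbb E\,e^{a(y-p)-a^2}\le e^{a(\mu-p)-a^2/2}\le e^{(\mu-p)^2/2}. \tag{2}$$
So for each $\mu\in\mathcal M$, the nearest grid point has $F(p,\mu)\le e^{\varepsilon^2/8}W_{t-1}$. By the minimax theorem, $\pi$ achieves this bound for all $\mu\in\mathcal M$ at once.

Hence $e^{-t\varepsilon^2/8}W_t$, stopped before the first mean outside $\mathcal M$, is a nonnegative supermartingale starting at 1. By Ville's inequality it stays below $2/\delta$ with probability at least $1-\delta/2$. On that event $v_{\alpha,t}^\top A_{\alpha,t}^{-1}v_{\alpha,t}\le\beta_{\alpha,t}/4$ for all $\alpha$ and $t$.

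Now replace each residual $y_s-p_s$ by $y_s-\mu_s$, keeping the test vectors. By (2) the resulting potential is a supermartingale. So $v'_{\alpha,t}=\sum_{s\le t}(y_s-\mu_s)\psi_\alpha(x_s,p_s)$ obeys the same bound with probability at least $1-\delta/2$. The sum in the lemma equals $\theta^\top(v_{\alpha,t}-v'_{\alpha,t})$, and Cauchy–Schwarz completes the proof. ∎

**Lemma 5.** *Suppose $A$ starts at $\rho I$, receives updates $\psi\psi^\top$, and ends with $\ln\det(A/\rho)\le\ell$. For $0<\lambda\le1$, at most $2\ell/\lambda$ updates have $\psi^\top A^{-1}\psi>\lambda$ just before the update.*

*Proof.* Each such update multiplies the determinant by more than $1+\lambda\ge e^{\lambda/2}$, and no update decreases it. ∎

The next two lemmas concern the forecaster of DUCAL-NR, with all sets taken at the end of the run. Every set $S$ satisfies $\rho I\preceq A(S)\preceq2^B\rho I$, so $\ln\det(A(S)/\rho)\le\ell$.

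**Lemma 6.** *For each interval $J$, at most $T_i$ rounds reach stage $i$, and at most $2\sqrt{B\ell T}$ rounds are dropped. For each active $i$ and each $\theta$, there is $k\in\{1,\dots,B\}$ such that $S=S(J,i,k)$ satisfies*
$$(\theta^\top\tilde x_t)^2\le2\lambda_i\,\theta^\top A(S)\theta\quad\text{for all }t\in S. \tag{3}$$

*Proof.* By Lemma 5, each of the $B$ filters of stage $i$ sends at most $2\ell/\lambda_i$ rounds to stage $i+1$. The total is at most $T_i/2=T_{i+1}$. The first inactive stage has $T_i<4B\ell$, so at most $\min\{T,4B\ell\}\le2\sqrt{B\ell T}$ rounds are dropped.

The numbers $V_k=\theta^\top A(S(J,i,k))\theta$ satisfy $V_0\le2^BV_B$. So $V_{k-1}\le2V_k$ for some $k$. A member of $S(J,i,k)$ passed the filter of $S(J,i,k-1)$, whose matrix only grew afterwards. By Cauchy–Schwarz, $(\theta^\top\tilde x_t)^2\le\lambda_iV_{k-1}\le2\lambda_iV_k$. ∎

Let $\beta=16\ln(2N/\delta)+8\ell+2=\tilde O(D)$. By Lemma 4, with probability at least $1-\delta$, every $S=S(J,i,k)$, every subinterval $J'\subseteq J$ and every $\theta$ satisfy
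$$\Big|\sum_{t\in S:\ p_t\in J'}(\mu_t-p_t)\,\theta^\top\tilde x_t\Big|\le\sqrt{\beta\,\theta^\top A(S)\theta}. \tag{4}$$

Fix $\tau\in G$. Extend $\sigma$ to $\mathbb R$ continuously, with slope 1 outside $[-1,1]$. Define
$$z_0=\max\{z:\sigma(z)=\tau\}\in[-3,3],\qquad \theta=(u,-z_0),\qquad \zeta_t=\theta^\top\tilde x_t .$$
Then $\mu_t=\sigma(z_0+\zeta_t)$, and $\mu_t\le\tau$ exactly when $\zeta_t\le0$. For grid points $p>\tau$, let $c(p)=\min\{c:\sigma(z_0+c)=p\}$. This function is increasing, and $\varepsilon/\Lambda\le c(p)\le6$.

Call an interval $J\subseteq\{p\in G:p>\tau\}$ *good* if there is $s>0$ such that:

- (a) $s/2<c(p)\le s$ on $J$;
- (b) $p-\tau$ varies by a factor of at most 2 on $J$;
- (c) $\sigma(z_0+s)-p+\varepsilon$ varies by a factor of at most 2 on $J$.

**Lemma 7.** *Assume (4). For every good $J$ and every active $i$,*
$$\sum_{t\in S(J,i,B):\ \mu_t\le\tau}(p_t-\mu_t)\le44H,\qquad\text{where } H=T_i\sqrt{\beta\lambda_i}=2\sqrt{\beta B\ell T_i}.$$

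*Proof.* Let $S\supseteq S(J,i,B)$ be the set given by Lemma 6 for $\theta=(u,-z_0)$. The summands are nonnegative, so it suffices to bound the sum over $S$. Note that $\sqrt\beta\le H$ and $T_i\varepsilon\le\sqrt{T_i}\le H$. Applying (4) to the last coordinate vector gives
$$\Big|\sum_{t\in S:\ p_t\in J'}(\mu_t-p_t)\Big|\le\sqrt{\beta(\rho+T_i)}\le H\quad\text{for every subinterval } J'. \tag{5}$$

Define
$$V=\theta^\top A(S)\theta,\qquad Z=\sum_{t\in S}|\zeta_t|,\qquad a=\max\{s,\ Z/(8T_i)\}.$$
We have $\rho\|\theta\|^2\le(\varepsilon/\Lambda)^2\le s^2$. With (3), this gives $V\le s^2+Z\sqrt{2\lambda_iV}$, and so $\sqrt V\le s+Z\sqrt{2\lambda_i}$. By (4),
$$\sum_{t\in S}(\mu_t-p_t)\zeta_t\le\sqrt{\beta V}\le(1+8\sqrt2)\,aH\le13aH .$$
On $J$, the increasing function $c$ is a nonnegative combination of indicators of subintervals, with total weight at most $s$. By (5), $\big|\sum_{t\in S}(\mu_t-p_t)c(p_t)\big|\le sH\le aH$. Monotonicity of $\sigma$ gives $(\mu_t-p_t)(\zeta_t-c(p_t))\ge0$. Therefore
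$$\sum_{t\in S}|\mu_t-p_t|\,|\zeta_t-c(p_t)|\le14aH. \tag{6}$$

If $a=s$, every round with $\zeta_t\le0$ has $|\zeta_t-c(p_t)|\ge a/2$ by (a). Then (6) bounds the desired sum by $28H$.

Otherwise $Z=8aT_i$. Call a round of $S$ *far* if $|\zeta_t|>2a$. A far round has $|\zeta_t-c(p_t)|\ge|\zeta_t|/2\ge a$, so (6) gives
$$\sum_{t\text{ far}}|\mu_t-p_t|\le14H. \tag{7}$$
Also $\sum_{t\text{ far}}|\zeta_t|\ge6aT_i$. So either the far rounds with $\zeta_t<0$, or those with $\zeta_t>0$, satisfy $\sum|\zeta_t-c(p_t)|\ge aT_i$.

*Negative side.* Let $f(p)=p-\sigma(z_0-2a)$. This is $p-\tau$ plus a nonnegative constant, so by (b) it varies by a factor of at most 2 on $J$. Far negative rounds have $|\mu_t-p_t|\ge f(p_t)$. By (6), $\min_Jf\le14H/T_i$, and hence $\max_Jf\le28H/T_i$. Rounds that are not far have $p_t-\mu_t\le f(p_t)$. With (7), we get $\sum_{t\in S}(p_t-\mu_t)_+\le42H$.

*Positive side.* Let $f(p)=\sigma(z_0+2a)-p\ge0$. Since $2a\ge s$, (c) shows that $f+\varepsilon$ varies by a factor of at most 2 on $J$. Far positive rounds have $|\mu_t-p_t|\ge f(p_t)$. By (6), $\min_Jf\le14H/T_i$, and hence $\max_Jf\le28H/T_i+\varepsilon\le29H/T_i$. Rounds that are not far have $\mu_t-p_t\le f(p_t)$. With (7), we get $\sum_{t\in S}(\mu_t-p_t)_+\le43H$. Finally, (5) with $J'=J$ gives $\sum_{t\in S}(p_t-\mu_t)_+\le44H$. ∎

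### A.2 Proof of Theorem 3

Assume (4) and fix $\tau\in G$. We partition the grid points above $\tau$ into $O(B^2)$ good intervals. Rounding $c(p)$ up to a power of two, $s\le8$, gives $O(B)$ intervals satisfying (a). On each of them, the quantities in (b) and (c) are monotone in $p$ and lie in $[\varepsilon,13]$. So $O(\log T)$ further cuts per interval ensure (b) and (c). This partition depends on $\sigma$, but (4) holds for all intervals simultaneously.

A round with forecast in $J$ either ends in some $S(J,i,B)$ or is dropped. A dropped round contributes at most 2. Since the $T_i$ decrease geometrically, Lemmas 6 and 7 give
$$\sum_t(p_t-\mu_t)\,\mathbf 1\{\mu_t\le\tau<p_t\}=O\big(B^2\sqrt{\beta B\ell T}\big)=\tilde O(D\sqrt T).$$
For rounds with $p_t<\tau\le\mu_t$, apply the same argument to $-u$, the link $z\mapsto-\sigma(-z)$, the forecasts $-p_t$ and the threshold $-\tau$. Lemma 6 and the inequalities (4) are unchanged by this reflection. This proves the first claim.

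At least $|\mu-p|/\varepsilon-1$ thresholds in $G$ satisfy the condition in $\mathrm{err}_\tau(\mu,p)$. Hence
$$(\mu-p)^2\le2\varepsilon+\varepsilon\sum_{\tau\in G}\mathrm{err}_\tau(\mu,p).$$
Since $\varepsilon|G|\le3$ and $\varepsilon T\le\sqrt T$, the second claim follows from the first. ∎

### A.3 Proof of Theorem 1

Let $\mathcal T=\{0,\pm\varepsilon,\pm2\varepsilon,\pm4\varepsilon,\dots\}\cap[-1,1]$ and $E(\mu,p)=\sum_{\tau\in\mathcal T}\mathrm{err}_\tau(\mu,p)$. Then $E(\mu,p)=E(-\mu,-p)$, so the orientation of a pair does not affect $E$. We claim that
$$\mu-2p\le\varepsilon+2E(\mu,p)\qquad\text{for all }\mu\in[0,1],\ p\in G. \tag{8}$$
Let $\tau$ be the largest element of $\mathcal T$ not exceeding $\mu$, so that $\mu\le2\tau+\varepsilon$. If $p\ge\tau$, then $\mu-2p\le\varepsilon$. If $p<\tau$, then $\mu-2p\le2(\mu-p)=2\,\mathrm{err}_\tau(\mu,p)$. This proves (8).

Let $X_t=\sigma(z_t(m_t^\star,m_t))$. Let $Y_t=E(\mu_t,p_t)$ on a query, and $Y_t=0$ otherwise. Write $\mathbb E_t$ for expectation given the past and the current items. Then
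$$\begin{aligned}\mathbb E_tX_t&\le\sum_mq_m\Big(\sigma\big(z_t(m_t^\star,m)\big)-2P(m_t^\star,m)\Big)\\&\le\varepsilon+2\,\mathbb E_t[Y_t\mid n_t=m_t^\star]\\&\le\varepsilon+2K\,\mathbb E_tY_t .\end{aligned}$$
The first line uses the definition of $q$. The second uses (8), since $\sigma(z_t(m_t^\star,m))\ge0$. The third holds because $Y_t\ge0$ and $n_t=m_t^\star$ with probability $1/K$.

Apply Theorem 3 to the queries, with failure probability $\delta/2$. Since $|\mathcal T|=O(\log T)$, it gives $\sum_tY_t=\tilde O(D\sqrt T)$. The variables $X_t-2KY_t$ have absolute value $O(K\log T)$. By Azuma's inequality, with probability at least $1-\delta/2$,
$$\sum_tX_t\le\varepsilon T+2K\sum_tY_t+\tilde O(K\sqrt T).$$
Together these give $\sum_tX_t=\tilde O(KD\sqrt T)$. ∎

### A.4 Proof of Theorem 2

**Number of queries.** The test vectors have squared norm at most 2, so $\ln\det A_j\le(D+g)\ln(1+2T)\le2g\iota$. Whichever forecast is drawn, a query at level $j$ has $\psi^\top A_j^{-1}\psi>\kappa^2\eta_j^2/(144g\iota)$. By Lemma 5, the number $N_j$ of queries at level $j$ always satisfies
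$$N_j\le\frac{576g^2\iota^2}{\kappa^2\eta_j^2}=\Gamma^24^j. \tag{9}$$
The grid spacing at level $j$ is $\varepsilon_j\le4L2^{-j}/g$. By the choice of $g$,
$$N_j\varepsilon_j^2\le(384\chi^2\iota)^2\le2g\iota .$$
Apply Lemma 4 at each level with failure probability $\delta/T$. With probability at least $1-\delta$, its conclusion holds at all levels with $\beta_{\alpha,t}\le16\iota+16g\iota+4g\iota\le\beta$, where now $\beta=36g\iota$. We work on this event.

**Confidence.** Extend $\sigma$ with slope $\kappa$ outside $[-1,1]$, which preserves (1). Let $b(p)=\sup\{z:\sigma(z)\le p\}$. By (1), $b$ is nondecreasing, $|b(p)|\le|p|/\kappa$, and $b(p)\ge p/L$ for $p\ge0$. Letting $z'$ approach $b(p)$ from the side of $z$ in (1) gives
$$(\sigma(z)-p)(z-b(p))\ge\kappa(z-b(p))^2. \tag{10}$$

Fix a level $j$, and suppose all its queries so far had means in $\mathcal M_j$. Let $\theta=(u,(b(p))_p)$, where $p$ ranges over the grid of this level. Then $\theta^\top\psi(x,p)=u^\top x-b(p)$ and $\|\theta\|^2\le1+g/\kappa^2\le\beta/\kappa^2$. With $V=\theta^\top A_j\theta$, inequality (10) and Lemma 4 give
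$$\kappa(V-\|\theta\|^2)\le\sqrt{\beta V}.$$
It follows that $\sqrt V\le2\sqrt\beta/\kappa$. By Cauchy–Schwarz,
$$|u^\top x-b(p)|\le w_j(x,p)\quad\text{for all $x$ and all grid points $p$}. \tag{11}$$

**Elimination.** We show, by induction over rounds and over levels within a round, that the items entering level $j$ include $m_t^\star$ and all satisfy $z_t(m_t^\star,m)\le2^{-j}$. This holds at level 0.

Whenever the claim holds at level $j$, all surviving pairs have $|z_t|\le2^{-j}$, so their means lie in $\mathcal M_j$. By the induction hypothesis this covers all earlier queries at the level, and (11) applies.

If item $n$ is removed because $p(m,n)>L\eta_j$, then $z_t(m,n)\ge b(p(m,n))-\eta_j>0$. So $n\ne m_t^\star$. If $n\ne m_t^\star$ survives, then $p(m_t^\star,n)\le L\eta_j$, and
$$z_t(m_t^\star,n)\le b(L\eta_j)+\eta_j\le2\chi\eta_j=2^{-(j+1)}.$$
This completes the induction.

**Regret.** A query at level $j$ costs at most $2\cdot2^{-j}$, and a round that passes all levels costs at most $2/T$. Levels with $2^{-j}\le\Gamma/\sqrt T$ contribute at most $2\Gamma\sqrt T$ in total. By (9), the other levels contribute at most
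$$2\Gamma^2\sum_{j:\ 2^j<\sqrt T/\Gamma}2^j\le4\Gamma\sqrt T .$$
Hence $R_T^{\rm s}\le6\Gamma\sqrt T+2$.

Under a gap $\Delta$, two distinct items can enter level $j$ only if $2^j\le2/\Delta$. Summing (9) over these levels gives at most $\frac43\cdot4\Gamma^2/\Delta^2\le6\Gamma^2/\Delta^2$ queries. Summing $2\Gamma^22^j$ over them gives $R_T^{\rm s}\le8\Gamma^2/\Delta+2$. ∎

### A.5 Lower Bounds

These arguments are standard and are included for completeness. They use the fact that two $\pm1$ variables with means $\mu,\mu'$ have KL divergence at most $(\mu-\mu')^2/(1-\mu'^2)$.

**Strong regret.** Let $\sigma(z)=\kappa z$ and $T\ge D^2/\kappa^2$. In every round, offer all the items $\{\pm D^{-1/2}\}^D$. Draw $u$ uniformly from $\{\pm\eta\}^D$ with $\eta=\sqrt{D/T}/(8\kappa)$, so that $\|u\|\le1/8$.

Flipping one coordinate of $u$ changes each mean by at most $1/(4\sqrt T)$. The KL divergence between the two runs is then at most $1/8$, and their total variation distance is at most $1/4$. So each coordinate of item $m_t$ has the wrong sign with probability at least $3/8$, at a cost of $2\eta/\sqrt D$. Therefore $\mathbb ER_T^{\rm s}\ge3D\sqrt T/(32\kappa)$.

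**Weak regret.** Let $\sigma(z)=z$, offer $e_1,e_2,e_3$, and let $u=e_i/(4\sqrt T)$ for a uniformly random $i$. Each such run has KL divergence at most $1/64$ from the run with $u=0$, and hence total variation distance below $1/10$. Every pair omits an item, so in each round the best item is omitted with probability at least $1/3-1/10\ge1/5$. Each omission costs $1/(8\sqrt T)$, which gives $\mathbb ER_T^{\rm w}\ge\sqrt T/40$.

### A.6 Additional Related Work

| Method | Link | Regret type | Bound, up to logarithms | Time |
|---|---|---|---|---|
| CONQUER [1] | known, linear | weak | $\mathrm{poly}(D,K)\sqrt T$ | polynomial |
| [4,5,6] | known, regular | strong | $D\sqrt T$ | polynomial |
| Sparring Exp4.P [8] | unknown, general | strong, through the link | $\sqrt{KDT}$ | exponential in $D$ |
| Regression reduction [9] | unknown, Lipschitz | strong, through the link | $T^{2/3}$ at best | needs an oracle |
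| **DUCAL-NR** | unknown, general | weak | $KD\sqrt T$ | polynomial |
| **DUCAL-CQ** | unknown, regular | strong | $D\sqrt T$ | polynomial |

*Table 1: Guarantees for linear rewards. Dependence on slope bounds is suppressed for regular links.*
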